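# Local Stability of Belief Propagation for Portfolio Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** T. Shinzato and M. Yasuda [arXiv:1008.3746] proposed a belief propagation algorithm for the optimal portfolio of a given return set, but did not determine whether its fixed point attracts the iteration. Here local stability is analyzed for the standard parallel update order, with the variances updated together with the means. For every coercive convex cost, every positive temperature, and every full-rank return set with nonzero entries and more periods than assets, the fixed point is shown to be unique, and a necessary and sufficient condition for its linear stability is obtained. The condition is then evaluated for independent standard normal returns on $N$ assets over $p$ periods, with $p/N\to\alpha>1$. The mean-variance fixed point is stable with probability tending to one. The absolute deviation fixed point is stable at all sufficiently low temperatures with probability tending to $F_1(0)\approx0.83$, for every $\alpha$, where $F_1$ is the Tracy–Widom distribution function.

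## Introduction

Portfolio optimization allocates a budget among assets so as to minimize a measure of risk. Markowitz used the variance [1], and Konno and Yamazaki proposed the absolute deviation, which has the same population optimum for normal returns [2]. Following the replica analysis of Ciliberti and Mézard [3], Shinzato and Yasuda derived a belief propagation algorithm for an individual return set [4]. They showed that its fixed point is exact for the mean-variance model, and they expected exactness at zero temperature in general. They also argued that the updates of the two models nearly agree at low temperature. However, a fixed point is useful only if the iteration is drawn to it. We therefore ask what fraction of return sets have a stable fixed point, and whether this fraction is the same for the two models.

The algorithm is an instance of what is now called generalized approximate message passing [5]. State evolution describes such iterations when the dimension diverges before the number of steps [6], so it does not decide stability for a given matrix. For a given matrix, fixed points are stationary points of a Bethe-type free energy [7,8], and the iteration can diverge [9]. The closest result is that of Rangan, Schniter, Fletcher and Sarkar [10]. They gave convergence conditions for Gaussian models, and sufficient conditions for local stability for strictly convex costs with the variances held fixed. Local convergence has also been proved for a modified lasso iteration [11] and for $\mathbb Z_2$ synchronization [12].

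In this paper we give an exact criterion for the full iteration, without assuming that the cost is smooth or strictly convex. We then find the law of the periods that determine the absolute deviation optimum. Together these show that low-temperature stability is decided by the sign of a Tracy–Widom variable, and so obeys no zero-one law. To our knowledge, neither the criterion nor this limit law was previously known.

## Model Setting

Let $X$ be the $N\times p$ return matrix. Put $A=X^{\rm T}/\sqrt N$, $Q_{\mu k}=A_{\mu k}^2$ and $e=(1,\dots,1)^{\rm T}\in\mathbf R^N$. The problem is to minimize

$$H(w)=\sum_{\mu=1}^pR\big((Aw)_\mu\big)\quad\text{subject to}\quad e^{\rm T}w=N .$$

The mean-variance model has $R(u)=u^2/2$, and the absolute deviation model has $R(u)=|u|$. We make the following assumption throughout.

**(H)** We have $p>N\ge2$, and $X$ has rank $N$ and no zero entry. The cost $R:\mathbf R\to\mathbf R$ is convex and tends to $+\infty$ as $|u|\to\infty$. The inverse temperature satisfies $0<\beta<\infty$.

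For $s>0$ define

$$Z(h,s)=\int\frac{du}{\sqrt{2\pi s}}\,e^{-\beta R(u)-(u-h)^2/2s},\qquad v(h,s)=-\partial_h\log Z,\qquad d(h,s)=-\partial_h^2\log Z .$$

Products, quotients and scalar functions of vectors are taken entrywise, and $|\cdot|$ is the Euclidean norm. One step of the algorithm maps $(w,c,v)$, with $e^{\rm T}w=N$ and $c>0$, to $(w',c',v')$:

$$\begin{aligned}s&=Qc,& h&=Aw+sv,& v'&=v(h,s),\\ c'&=1/\big(Q^{\rm T}d(h,s)\big),& w'&=w-c'\,(A^{\rm T}v'-\tilde m e).\end{aligned}\tag{1}$$

The scalar $\tilde m$ enforces the budget. These are the equations of [4], where $(w,c,s,h,-v,d)$ are written $(m_w,\chi_w,\tilde\chi_u,h_u,m_u,\chi_u)$. No update order is specified there, and (1) is the standard one [5].

Let $\rho$ be the spectral radius of the Jacobian of (1) at a fixed point. We call the fixed point *stable* if $\rho<1$, in which case nearby orbits converge to it geometrically, and *unstable* if $\rho>1$.

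**Theorem 1.** *Under (H), iteration (1) has exactly one fixed point. Its portfolio satisfies $H(w)\le\min H+N/\beta$, where the minimum is taken under the budget constraint.*

To state the stability criterion, let $u$ have density proportional to the integrand of $Z(h,s)$. Let $\kappa_3,\kappa_4$ be the third and fourth cumulants of $u/\sqrt s$, and put

$$D=s\,d(h,s),\qquad \theta=\frac{\kappa_3}{2D},\qquad \omega=D^2+\frac{\kappa_4}2+\frac{\kappa_3^2}{2D}.$$

A subscript $\mu$ means evaluation at $(h_\mu,s_\mu)$. At the fixed point, set

$$B_{\mu k}=A_{\mu k}\sqrt{c_k/s_\mu},\qquad \bar Q_{\mu k}=B_{\mu k}^2 .$$

For $r\ge1$, define a quadratic form in $x,\xi\in\mathbf R^N$, with $x\perp\sqrt c$ and $\zeta=\bar Q\xi$, by

$$M_r(x,\xi)=(r+1)|x|^2+\frac r2|\xi|^2+\frac12\sum_\mu\omega_\mu\zeta_\mu^2-\sum_\mu\frac{rD_\mu}{r+D_\mu}\big((Bx)_\mu-\theta_\mu\zeta_\mu\big)^2 .\tag{2}$$

**Theorem 2.** *Under (H), every eigenvalue of the Jacobian with modulus at least one is real and negative. For $r\ge1$, the number $-r$ is an eigenvalue if and only if $M_r$ is degenerate. The fixed point is stable if and only if $M_1$ is positive definite.*

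Three remarks are in order. First, neither theorem assumes a distribution for the returns. Second, Theorem 1 confirms the expectation in [4] that the fixed point becomes optimal as $\beta\to\infty$, and Theorem 2 shows that the only possible instability alternates in sign from step to step. Third, both theorems rest on the inequality $\omega<D$. We prove it by adapting the $L^2$ argument of Cordero-Erausquin, Fradelizi and Maurey for the Gaussian (B) conjecture [13] (see appendices A and B).

## Application

We now compare the two models. Let $\mathsf T$ have the Tracy–Widom distribution function $F_1$ of the orthogonal ensemble [14]. Numerically, $F_1(0)\approx0.8319$ [15].

**Theorem 3.** *Let the entries of $X$ be independent standard normal variables, and let $N\to\infty$ with $p/N\to\alpha\in(1,\infty)$.*

*(i) In the mean-variance model, with probability tending to one, the fixed point of (1) is stable for every $\beta$.*

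*(ii) In the absolute deviation model, there is an almost surely finite threshold $\beta_0(X)$ such that*

$$\begin{aligned}\mathbf P\big(\text{stable for every }\beta\ge\beta_0(X)\big)&\to F_1(0),\\ \mathbf P\big(\text{unstable for every }\beta\ge\beta_0(X)\big)&\to1-F_1(0).\end{aligned}$$

*Moreover, for any measurable choice of $\beta\ge\beta_0(X)$,*

$$N^{1/3}\max(\rho-1,0)\to2^{2/3}\sqrt{\max(\mathsf T,0)}\quad\text{in distribution.}$$

Part (i) is essentially known from the Gaussian analysis in [10] and is included for comparison. Part (ii) says that about one large return set in six has an unstable fixed point at low temperature, however large the fixed ratio $\alpha$ is.

Informally, the reason is as follows. The absolute deviation optimum has zero return in exactly $N-1$ periods. At low temperature these periods have $D_\mu\approx1$, and all the others together carry weight about one. The criterion then essentially requires the squared norm of an almost square submatrix of $B$ to be below $4$. This number is also the upper edge of the Marchenko–Pastur law for square matrices.

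The proof must be accurate on the scale $N^{-2/3}$, although the submatrix is selected by the optimization and its rows and columns are rescaled by the algorithm. Appendix C shows that its Gram matrix before rescaling is exactly a mixture of Wishart matrices, each with one contracted direction. Appendix D shows that the remaining corrections move the edge by at most $N^{-3/4}$. For independent entries normalized on one side only, Tracy–Widom limits were proved in [16,17].

## Conclusion

Under (H), the algorithm of Shinzato and Yasuda has a unique fixed point, and one explicit quadratic form decides its linear stability in the update order (1). For independent standard normal returns, this separates the mean-variance and absolute deviation models: their low-temperature fixed points are stable with limiting probabilities $1$ and $F_1(0)$.

These stability results are local. We have not determined the basin of attraction, the size of $\beta_0(X)$, or whether the same limit holds for returns that are not normal.

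## Appendix A: Proof of Uniqueness

Here $\mathbf E$ refers to the variable $u$ introduced before (2). Differentiating $Z$ and integrating by parts give

$$\bar u:=\mathbf Eu=h-sv,\qquad v=\beta\,\mathbf ER'(u),\qquad D=1-\frac{\operatorname{Var}u}{s}=\beta\operatorname{Cov}(u,R'(u)).\tag{3}$$

**Lemma 1.** *We have $0<D<1$ and $\omega<D$. The even moments of $Y=(u-\bar u)/\sqrt s$ are at most the standard normal ones. For $0<\epsilon<1$, with $C_\epsilon$ depending only on $\epsilon$,*

$$|\kappa_3|+|\kappa_4|\le C_\epsilon\min(D,1-D)^{1-\epsilon}.\tag{4}$$

*Proof.* The density of $Y$ is $e^{-V}$, where $V'(y)-y$ is nondecreasing, is nonconstant and has mean zero. For a polynomial $f$ with $\mathbf Ef(Y)=0$, put

$$\phi_f(y)=e^{V(y)}\int_y^\infty fe^{-V}.$$

Then $f=V'\phi_f-\phi_f'$ almost everywhere. By convexity of $V$, $|V'\phi_f|$ is polynomially bounded for large $|y|$. Hence $\phi_f$ and $\phi_f'$ grow at most polynomially, and the boundary terms below vanish. In particular, $\mathbf E[fF]=\mathbf E[\phi_fF']$ for locally Lipschitz $F$ with polynomially bounded derivative.

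Let $\tau$ be $\phi_f$ for $f(y)=y$. It is positive, and

$$(1-\tau(y))e^{-V(y)}=\int_y^\infty(V'(t)-t)e^{-V(t)}dt>0 .$$

Thus $0<\tau<1$. Since $\mathbf E\tau=\mathbf EY^2=1-D$, we get $0<D<1$. The identity $\mathbf EY^{2j}=(2j-1)\mathbf E[\tau Y^{2j-2}]$ bounds the moments. Also $\kappa_3=2\operatorname{Cov}(\tau,Y)$ and $\kappa_4=3\operatorname{Cov}(\tau,Y^2)$. Hölder's inequality, applied with $\tau$ or with $1-\tau$, gives (4).

Now take $f(y)=ay+y^2-(1-D)$ and $\phi=\phi_f$. Integration by parts gives

$$\mathbf Ef^2=\mathbf E\phi'^2+\int\phi^2e^{-V}dV'\ge\mathbf E\phi'^2+\mathbf E\phi^2 .$$

Put $b=\mathbf E[Y\phi]=\mathbf E[\tau\phi']$. Then

$$\mathbf Ef^2=a\,\mathbf E\phi+2b,\qquad \mathbf E\phi^2\ge(\mathbf E\phi)^2+\frac{b^2}{1-D},\qquad\mathbf E\phi'^2\ge\frac{b^2}{\mathbf E\tau^2}.$$

Subtract the lower bound for $\mathbf Ef^2$ from twice this identity. Since $\mathbf E\tau^2<1-D$,

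$$\mathbf Ef^2\le2a\,\mathbf E\phi-(\mathbf E\phi)^2+4b-b^2\Big(\frac1{1-D}+\frac1{\mathbf E\tau^2}\Big)<a^2+2(1-D).$$

The left side equals $a^2(1-D)+2a\kappa_3+\kappa_4+2(1-D)^2$. Choosing $a=\kappa_3/D$ gives $\kappa_4+\kappa_3^2/D<2D(1-D)$, which is $\omega<D$. ∎

We next record how $v$ and $d$ vary. The heat equation gives $\partial_s\log Z=(v^2-d)/2$. Also $\partial_hd=-\kappa_3s^{-3/2}$ and $\partial_h^2d=-\kappa_4s^{-2}$. For a variation $(\delta h,\delta s)$, put

$$\zeta=\delta s/s,\qquad\eta=(\delta h-v\,\delta s)/\sqrt s,\qquad y=\sqrt s\,\delta v .$$

Differentiating the heat equation once and twice in $h$ yields

$$y=D(\eta-\theta\zeta),\qquad -s\,\delta d=\kappa_3\eta+\big(D^2+\tfrac12\kappa_4\big)\zeta=2\theta y+\omega\zeta .\tag{5}$$

*Proof of Theorem 1.* We use the free energy of [7,8] in the form

$$F(w,c)=\sum_\mu\Psi\big((Aw)_\mu,(Qc)_\mu\big)-\frac12\sum_k\log c_k,\qquad \Psi(\bar u,s)=\max_h\Big[-\log Z(h,s)-\frac{(h-\bar u)^2}{2s}\Big].$$

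The map $h\mapsto h-sv(h,s)$ is the mean of an exponential family supported on all of $\mathbf R$, so it is an increasing bijection of $\mathbf R$. The maximizer is therefore the unique solution of $h=\bar u+sv(h,s)$. Moreover, $\partial\Psi/\partial\bar u=v$ and $\partial\Psi/\partial\log s=D/2$. Thus the fixed points of (1) correspond exactly to the critical points of $F$ under the budget constraint.

By (5), $\delta\bar u/\sqrt s=\eta-y=(D^{-1}-1)y+\theta\zeta$ and $\delta D=(D-\omega)\zeta-2\theta y$. The Hessian of $\Psi$ in the variables $(\bar u,\log s)$ is therefore

$$\delta\bar u\,\delta v+\tfrac12\zeta\,\delta D=(D^{-1}-1)y^2+\tfrac12(D-\omega)\zeta^2 .$$

With $\xi=\delta c/c$ and $\zeta=\bar Q\xi$, the Hessian of $F$ in $(w,\log c)$ is

$$\sum_\mu\Big[(D_\mu^{-1}-1)y_\mu^2+\tfrac12(D_\mu-\omega_\mu)\zeta_\mu^2+\tfrac12D_\mu\Big(\sum_k\bar Q_{\mu k}\xi_k^2-\zeta_\mu^2\Big)\Big].$$

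Each term is nonnegative, by Lemma 1 and because the rows of $\bar Q$ sum to one. If the sum vanishes, then successively $\zeta=0$, $\xi=0$, $A\,\delta w=0$ and $\delta w=0$. Hence $F$ is strictly convex in $(w,\log c)$.

For existence, $e^{-\beta R}$ is bounded and integrable, so $\Psi(\bar u,s)\ge-\log Z(\bar u,s)\ge\frac12\max(\log s,0)-C$. With $l=\max(0,\max_k\log c_k)$, positivity of the entries of $Q$ gives

$$F\ge\frac{p-N}2\,l+\frac12\sum_k(l-\log c_k)-C' .$$

Thus $\log c$ is bounded on sublevel sets. So is $w$, because $Z(\bar u,s)\to0$ as $|\bar u|\to\infty$, locally uniformly in $s$. Hence $F$ has exactly one critical point. At that point,

$$A^{\rm T}v=\tilde me,\qquad\sum_\mu D_\mu\bar Q_{\mu k}=1,\qquad\sum_\mu D_\mu=N .\tag{6}$$

Finally, let $w^*$ satisfy the budget, and put $u^*=Aw^*$ and $\bar u=Aw$. Convexity and (3) give

$$R(u^*_\mu)\ge\mathbf E\big[R(u)+R'(u)(u^*_\mu-u)\big]\ge R(\bar u_\mu)+\frac{v_\mu(u^*_\mu-\bar u_\mu)-D_\mu}\beta .$$

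Summing over $\mu$ and using (6) gives $H(w^*)\ge H(w)-N/\beta$. ∎

## Appendix B: Proof of the Stability Criterion

*Proof of Theorem 2.* At the fixed point use the coordinates $x=\delta w/\sqrt c$, $\xi=\delta c/c$ and $y=\sqrt s\,\delta v$. Let $P$ be the orthogonal projection onto the complement of $\sqrt c$. Regard $D,\theta,\omega$ as diagonal matrices. In (5) we have $\eta=Bx+y$. Since $A^{\rm T}v=\tilde me$, the linearized step is

$$y'=D(y+Bx-\theta\bar Q\xi),\qquad x'=x-PB^{\rm T}y',\qquad\xi'=\bar Q^{\rm T}(2\theta y'+\omega\bar Q\xi).$$

Put $\varphi=(x,\xi/\sqrt2)$, $L\varphi=Bx-\theta\bar Q\xi$ and $\Omega=I\oplus\bar Q^{\rm T}\omega\bar Q$. The step becomes

$$y'=D(y+L\varphi),\qquad\varphi'=\Omega\varphi-L^{\rm T}y' .$$

Lemma 1, Jensen's inequality and (6) give

$$\sum_\mu\omega_\mu\zeta_\mu^2\le\sum_\mu D_\mu\zeta_\mu^2\le|\xi|^2,$$

and at least one of these inequalities is strict if $\xi\ne0$. Hence $\varphi^*\Omega\varphi\le|\varphi|^2$, with equality only when $\xi=0$.

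Eliminating $y$ shows that a number $z$ with $|z|\ge1$ is an eigenvalue exactly when

$$\mathcal M(z)=z-\Omega+L^{\rm T}\frac{zD}{z-D}L$$

has a null vector $\varphi\ne0$. Suppose $z$ is not real. The imaginary parts of $\varphi^*\mathcal M(z)\varphi=0$ and $z^{-1}\varphi^*\mathcal M(z)\varphi=0$ give

$$|\varphi|^2=\sum_\mu\frac{D_\mu^2|(L\varphi)_\mu|^2}{|z-D_\mu|^2}<\sum_\mu\frac{D_\mu|(L\varphi)_\mu|^2}{|z-D_\mu|^2}=\frac{\varphi^*\Omega\varphi}{|z|^2}\le|\varphi|^2,$$

a contradiction. For real $z\ge1$, $\mathcal M(z)$ is positive definite, because $L$ is injective on the subspace $\xi=0$. For $z=-r$, the quadratic form of $-\mathcal M(-r)$ is $M_r$. This proves the first two assertions.

The form $M_r$ is positive definite for large $r$. By continuity, $\rho\ge1$ if $M_1$ is not positive definite, and $\rho>r$ if $M_r$ takes a negative value. Conversely, suppose that $M_1$ is positive definite. For $r\ge1$ we have $\frac{rD}{r+D}\le\frac{2r}{r+1}\frac D{1+D}$, so

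$$-\mathcal M(-r)>r+\Omega-\frac{2r}{r+1}(1+\Omega)=\frac{r-1}{r+1}(r-\Omega)\ge0 .$$

Hence $\rho<1$. ∎

For the applications, define

$$\ell_\mu=\frac{(r+1)D_\mu}{r+D_\mu},\qquad\Lambda_r=\max_{0\ne x\perp e}\frac{\sum_\mu\ell_\mu(Ax)_\mu^2/s_\mu}{\sum_kx_k^2/c_k}.\tag{7}$$

Note that $D_\mu\le\ell_\mu\le\min(1,2D_\mu)$. Put $K=\sum_\mu(|\kappa_{3\mu}|+|\kappa_{4\mu}|)$ and $b_*=\max|B_{\mu k}|$. We claim that

$$\begin{aligned}(r+1)^2/r<\Lambda_r&\ \Longrightarrow\ \rho>r,\\ (r+1)^2/r>\Lambda_r+2K^2b_*^2\ \text{ and }\ Kb_*^2\le1&\ \Longrightarrow\ M_r\text{ is positive definite}.\end{aligned}\tag{8}$$

The first line follows by taking $\xi=0$ in (2). For the second, use $|(Bx)_\mu|\le|x|$, $|\zeta_\mu|\le b_*|\xi|$ and $\omega/2-D\theta^2\ge\kappa_4/4$. These give

$$M_r\ge\tfrac12\big[(r+1)^2/r-\Lambda_r\big]|x|^2-Kb_*|x||\xi|+\tfrac14|\xi|^2,$$

and the right side is positive for $(x,\xi)\ne0$.

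*Proof of Theorem 3(i).* Here $K=0$ and $1/c_k=\sum_\mu Q_{\mu k}\beta/(1+\beta s_\mu)$. The row and column sums of $Q$ tend to $1$ and $\alpha$, uniformly in probability. Evaluating the equation at the largest and smallest $c_k$ gives $\beta c_k\to1/(\alpha-1)$, uniformly in $k$ and $\beta$. The same then holds for $\beta s_\mu$, and so $D_\mu\to1/\alpha$. Since $\|A\|\to1+\sqrt\alpha$,

$$\Lambda_1\le\frac{2(1+\sqrt\alpha)^2}{1+\alpha}+o(1).$$

The constant is less than $4$, so (8) applies. ∎

## Appendix C: The Optimal Vertex of the Absolute Deviation Model

From now on $R(u)=|u|$ and the returns are as in Theorem 3. Put $n=N-1$ and $m=p-n$. We write $a\prec b$, or $a=O_\prec(b)$, if for all $\epsilon,C>0$ we have $\mathbf P(|a|>N^\epsilon b)\le N^{-C}$ for large $N$, uniformly in any indices.

Let $\Gamma$ be a standard normal $p\times N$ matrix with rows $g_\mu$. Let $b$ be an independent uniform unit vector, and let $J$ be the reflection exchanging $b$ and $e/\sqrt N$. We may take $A=\Gamma J/\sqrt N$. After this reflection, the problem is to minimize the support function of the zonotope $\Gamma^{\rm T}[-1,1]^p$ on the hyperplane $b^{\rm T}w=\sqrt N$.

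Almost surely, the ray through $b$ leaves the zonotope at a point $z=\Gamma^{\rm T}\hat v$ in the relative interior of a facet. The facet is a parallelepiped with edges parallel to the rows in a set $S$ of $n$ periods. If $\nu$ is its outer unit normal, then $|\hat v_\mu|<1$ on $S$ and $\hat v_\mu=\operatorname{sgn}(g_\mu^{\rm T}\nu)$ off $S$. The optimal portfolio $\hat w$ is unique and is a positive multiple of $J\nu$. Its return $(A\hat w)_\mu$ vanishes exactly on $S$, and $A^{\rm T}\hat v$ is a multiple of $e$.

**Lemma 2.** *For almost every $X$ there is $\beta_0(X)<\infty$ such that, for $\beta\ge\beta_0(X)$,*

$$\sum_{\mu\in S}(1-D_\mu)\le\frac1N,\qquad\sum_{\mu\notin S}D_\mu\le1+\frac1N .\tag{9}$$

*Proof.* Fix $X$ and let $\beta\to\infty$. By Theorem 1, $w\to\hat w$, so $\bar u_\mu$ stays away from zero off $S$. Put $\sigma_\mu=v_\mu/\beta\in[-1,1]$. By (3), in period $\mu$,

$$\mathbf E|u|-\sigma_\mu\bar u_\mu=D_\mu/\beta<1/\beta .$$

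Hence $\sigma_\mu\to\hat v_\mu$ off $S$. The same holds on $S$, because $A^{\rm T}(\sigma-\hat v)$ is a multiple of $e$, and $e$ together with the rows of $A_S$ forms a basis. The last display then gives $\mathbf E|u|=O(1/\beta)$ on $S$.

Off $S$, the Cauchy–Schwarz and Chebyshev inequalities give

$$D_\mu=\beta\operatorname{Cov}(u,\operatorname{sgn}u)\le2\beta s_\mu/|\bar u_\mu| .$$

These $D_\mu$ sum to more than one by (6), and the ratio of any two entries of $s$ is at most $\max Q/\min Q$. Thus every $\beta s_\mu$ is bounded away from zero. On $S$ it follows that $\mathbf E|Y|\le2\mathbf E|u|/\sqrt{s_\mu}\to0$. By Lemma 1,

$$1-D_\mu=\mathbf EY^2\le(\mathbf E|Y|\,\mathbf E|Y|^3)^{1/2}\to0 .$$

Together with (6), this gives (9). ∎

We now condition on $S=\{1,\dots,n\}$. By exchangeability, this does not change the law of any quantity that is invariant under permutations of the periods.

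**Lemma 3.** *On an enlarged probability space,*

$$A_S=TWJ,\qquad T=I-f_1f_1^{\rm T},\qquad J=I-f_2f_2^{\rm T},\qquad W=\sum_{i\le n}\sqrt{\lambda_i}\,U_iV_i^{\rm T},$$

*with the following properties.*

*(a) The numbers $N\lambda_1\ge\dots\ge N\lambda_n$ are the eigenvalues of a standard real $n\times n$ Wishart matrix with $N+1$ degrees of freedom. The matrices $U\in O(n)$ and $V\in O(N)$, with columns $U_i$ and $V_i$, are Haar distributed. The objects $(\lambda_i)$, $U$, $V$ and $f_1$ are independent.*

*(b) We have $|f_1|\le1$ and $|f_2|^2=2$. All entries of $f_1$ and $f_2$ are $O_\prec(N^{-1/2})$. So are $f_1^{\rm T}U_i$, $f_2^{\rm T}V_i$ and $b^{\rm T}V_i$ for $i\le n$.*

*(c) The rows $a_\mu$, $\mu\notin S$, of $AJ$ are within distance $O_\prec(N^{-1/2})$ of independent normal vectors with mean zero and covariance $I/N$, which are also independent of $W$.*

*Proof.* We weight each facet by its solid angle, a standard device in stochastic geometry [18]. Off $S$, write $g_\mu=t_\mu\nu+g_\mu^\perp$ and put $\bar g=m^{-1/2}\sum_{\mu\notin S}\operatorname{sgn}(t_\mu)g_\mu^\perp$. Then $z=z_0\nu+z_\perp$, where

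$$z_0=\sum_{\mu\notin S}|t_\mu|,\qquad z_\perp=\Gamma_S^{\rm T}\hat v_S+\sqrt m\,\bar g .$$

The facet has area element $\det(\Gamma_S\Gamma_S^{\rm T})^{1/2}d\hat v_S$, and solid angle $z_0|z|^{-N}$ per unit area.

Take as reference measure the normal law of $\Gamma$, a uniform choice between the two unit normals $\nu$, and Lebesgue measure for $\hat v_S\in(-1,1)^n$. Under it, given $(\Gamma_S,\nu)$, the vectors $t\in\mathbf R^m$ and $\bar g\in\nu^\perp$ are independent and standard normal. The conditioned law has relative density proportional to

$$\det(\Gamma_S\Gamma_S^{\rm T})^{1/2}\,z_0\,(z_0^2+|z_\perp|^2)^{-N/2}.\tag{10}$$

Introduce a variable $\varrho>0$ through $|z|^{-N}\propto\int_0^\infty\varrho^{N/2-1}e^{-\varrho|z|^2/2}d\varrho$. Condition on $(\varrho,\hat v_S,t)$, and put $\gamma=1/(1+m\varrho)$. Integrating out $\bar g$ leaves for $\Gamma_S$ a Lebesgue density proportional to

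$$\det(\Gamma_S\Gamma_S^{\rm T})^{1/2}\exp\Big[-\tfrac12\operatorname{tr}\Gamma_S^{\rm T}\big(I+\gamma\varrho\,\hat v_S\hat v_S^{\rm T}\big)\Gamma_S\Big].$$

Set $T=(I+\gamma\varrho\,\hat v_S\hat v_S^{\rm T})^{-1/2}$ and $W=T^{-1}\Gamma_S/\sqrt N$. The law of $W$ does not depend on the conditioning and is orthogonally invariant on both sides. The determinant raises the Wishart degrees of freedom from $N$ to $N+1$. This proves (a).

Since $\gamma\varrho\le1/m$ and $|\hat v_\mu|\le1$, we can write $T=I-f_1f_1^{\rm T}$ with $|f_1|\le1$ and entries of $f_1$ at most $m^{-1/2}$ in absolute value. Independence gives $f_1^{\rm T}U_i\prec N^{-1/2}$.

Completing the square in $\bar g$ also gives

$$z_\perp=\gamma\,\Gamma_S^{\rm T}\hat v_S+\sqrt{\gamma m}\,g',$$

where $g'$ is conditionally standard normal in $\nu^\perp$. Hence $|z|\ge\frac12\sqrt{\gamma mn}$ except with exponentially small probability. For $i\le n$,

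$$z^{\rm T}V_i=\gamma\sqrt{N\lambda_i}\,U_i^{\rm T}T\hat v_S+\sqrt{\gamma m}\,g'^{\rm T}V_i\prec\sqrt{\gamma N}.$$

Thus $b^{\rm T}V_i\prec N^{-1/2}$. The vector $f_2$ is parallel to $b-e/\sqrt N$, where $b$ is uniform, and $V_i$ is uniform as well. This gives the rest of (b).

For (c), replace $\bar g$ and the coefficients $t_\mu$ of $\nu$ by fresh standard normal variables. Keep the original signs and the residuals $g_\mu^\perp-m^{-1/2}\operatorname{sgn}(t_\mu)\bar g$, which do not appear in (10). The resulting rows are independent standard normal vectors, independent of $W$.

Each row moves by $O_\prec(1)$. Indeed, $|\bar g|\le\|\Gamma\|\prec\sqrt N$. Also, by (10), the conditional density of $|t_\mu|$ given everything else is $te^{-t^2/2}$ times a decreasing function, so $t_\mu\prec1$. Dividing by $\sqrt N$ proves (c). ∎

## Appendix D: Proof of the Tracy–Widom Law

We use three published results.

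1. The variable $2^{-4/3}N^{2/3}(\lambda_1-4)$ converges in distribution to $\mathsf T$ [19].
2. For $i\le n/2$, the eigenvalue $\lambda_i$ lies within $O_\prec(N^{-2/3})$ of its Marchenko–Pastur quantile [20]. The distance of this quantile from $4$ is of order $(i/N)^{2/3}$.
3. On $SO(d)$ with Haar measure, a function that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-c_0dt^2}$, where $c_0>0$ is absolute [21].

We also use the standard bounds

$$\max Q_{\mu k}\prec N^{-1},\qquad(Qe)_\mu=1+O_\prec(N^{-1/2}),\qquad\|Q^\circ\|\prec N^{-1/2},\tag{11}$$

where $Q^\circ_{\mu k}=Q_{\mu k}-1/N$. The last follows from the matrix Bernstein inequality.

The estimates below use the fixed point only through (9), $0<D<1$, and the equations $s=Qc$ and $1/c=Q^{\rm T}(D/s)$. They therefore hold simultaneously for all $\beta\ge\beta_0(X)$ and $r\ge1$. Multiplying $c$ and $s$ by a common factor, with $D$ held fixed, preserves these equations, $B$ and $\Lambda_r$. We may thus assume $\sum_kc_k=N$.

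**Step 1: row and column norms.** Let $\pi^{(1)}$ and $\pi^{(2)}$ be the diagonals of $WW^{\rm T}-I$ and $W^{\rm T}W-I$. Put $\lambda_N=0$. Both vectors have the form $\pi_k=\sum_l(\lambda_l-1)O_{kl}^2$, with $O=U$ or $O=V$. The Wishart trace is a chi-squared variable, so $\sum_k\pi_k=\sum_l(\lambda_l-1)\prec1$. Concentration on the sphere gives $\pi_k\prec N^{-1/2}$ and $O_{kl}\prec N^{-1/2}$. We claim that, for all $i,j$,

$$\psi(O):=\sum_k\pi_kO_{ki}O_{kj}\prec N^{-1}.\tag{12}$$

Condition on the eigenvalues, which we may assume to be at most $5$, and let $d$ be the dimension of $O$. The mean of $\psi$ is zero if $i\ne j$. If $i=j$, the identity $\mathbf E\,O_{ki}^2O_{kl}^2=(1+2\delta_{il})/(d(d+2))$ shows that it is $O_\prec(N^{-1})$.

Consider the set on which all $|\pi_k|$ and $|O_{kl}|$ are at most $N^{\epsilon-1/2}$. Its complement has superpolynomially small probability. On this set $\psi$ is $CN^{\epsilon-1/2}$-Lipschitz, since $|\pi(O)-\pi(O')|\le C\|O-O'\|_F$. Extend $\psi$ from this set to a bounded function with the same Lipschitz constant. Changing the sign of a row leaves $\psi$ unchanged, so we may work on $SO(d)$. Result 3 then gives (12).

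Conjugating a symmetric matrix of bounded norm by $T$ or by $J$ changes its diagonal by a vector of norm $O_\prec(N^{-1/2})$, by Lemma 3(b). The same bound holds for the diagonal of $W^{\rm T}(I-T^2)W$, because $W^{\rm T}f_1$ has a rotationally invariant law. Writing $1_S$ for the indicator of $S$, we obtain

$$\big|(Qe)_S-1-\pi^{(1)}\big|+\big|Q^{\rm T}1_S-1-\pi^{(2)}\big|\prec N^{-1/2}.\tag{13}$$

**Step 2: the variances.** By (9), (11) and (13), every entry of $Q^{\rm T}D$ is $1+O_\prec(N^{-1/2})$. From $s=Qc$ we get $s_\mu\prec1$, and then $1/c=Q^{\rm T}(D/s)$ gives $c_k\prec1$. Since

$$s-Qe=Q^\circ(c-e),\tag{14}$$

it follows that $|s-1|\prec1$. The inequality $1/s_\mu\ge2-s_\mu$ and the Cauchy–Schwarz inequality now give $1/c_k\ge1-O_\prec(N^{-1/2})$.

As $c$ has mean one, this implies $\sum_k|c_k-1|\prec\sqrt N$. By (11), all $s_\mu$, and then all $c_k$, are $1+O_\prec(N^{-1/2})$. A second use of (14) yields $|s-Qe|\prec N^{-1/2}$.

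Put $q=D/s-1_S$. Then $|q|\prec1$, and by (13),

$$\sum_\mu q_\mu=-\sum_{\mu\in S}\pi^{(1)}_\mu+O_\prec(1)\prec1 .$$

Hence $1/c-Q^{\rm T}1_S=Q^{\circ\rm T}q+N^{-1}(\sum_\mu q_\mu)e$ has norm $O_\prec(N^{-1/2})$.

Define $E_1=\operatorname{diag}(\ell_\mu/s_\mu-1)_{\mu\in S}$ and $E_2=\operatorname{diag}(1/c_k-1)$. We have shown that their diagonals differ from $-\pi^{(1)}$ and $\pi^{(2)}$ by vectors of norm $O_\prec(N^{-1/2})$. By the Cauchy–Schwarz inequality, such vectors contribute only $O_\prec(N^{-1})$ to a sum of the form (12). Lemma 3(b) also gives $|TU_i-U_i|+|JV_i-V_i|\prec N^{-1/2}$ for $i\le n$. Consequently $\mathcal E_1=W^{\rm T}TE_1TW$ and $\mathcal E_2=JE_2J$ both satisfy

$$\|\mathcal E\|\prec N^{-1/2},\qquad V_i^{\rm T}\mathcal EV_j\prec N^{-1}\quad(i,j\le n).\tag{15}$$

After the reflection $J$, (7) reads

$$\Lambda_r=\max_{0\ne x\perp b}\frac{|TWx|^2+x^{\rm T}\mathcal E_1x+x^{\rm T}\mathcal Nx}{|x|^2+x^{\rm T}\mathcal E_2x},\qquad\mathcal N=\sum_{\mu\notin S}\frac{\ell_\mu}{s_\mu}a_\mu a_\mu^{\rm T}.\tag{16}$$

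**Step 3: the lower bound.** Insert $x=V_1-(b^{\rm T}V_1)b$ in (16). We have $\mathcal N\ge0$, and by Lemma 3(b),

$$|TWx|^2\ge\lambda_1(V_1^{\rm T}x)^2-2(f_1^{\rm T}Wx)^2=\lambda_1-O_\prec(N^{-1}).$$

The terms involving $\mathcal E_1$ and $\mathcal E_2$ are $O_\prec(N^{-1})$ by (15). Hence $\Lambda_r\ge\lambda_1-O_\prec(N^{-1})$.

**Step 4: the upper bound.** Put $\lambda=\lambda_1+N^{-3/4}$ and $G=(\lambda-W^{\rm T}W)^{-1}$. The eigenvalues of $G$ are $G_i=(\lambda-\lambda_i)^{-1}\le N^{3/4}$. By result 2, with probability tending to one, $G_i\le C(N/i)^{2/3}$ for all $i\ge N^{1/20}$. On this event,

$$\frac1N\sum_{i\le k}G_i\le N^{-1/5}+C(k/N)^{1/3}\qquad(1\le k\le N).\tag{17}$$

This controls the contribution of the edge, so the Marchenko–Pastur law gives

$$\frac1N\operatorname{tr}G\to\frac1{2\pi}\int_0^4\frac{dt}{\sqrt{t(4-t)}}=\frac12\quad\text{in probability.}$$

Let $\mathcal E$ satisfy (15). Write $G^{1/2}\mathcal EG^{1/2}$ in the basis $V_i$, and split it at $k=\lceil\sqrt N\rceil$.

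- The block $i,j>k$ has norm at most $CN^{1/3}\|\mathcal E\|\prec N^{-1/6}$.
- The entries with $i\le k$ and $j\le n$ have sum of squares $O_\prec(N^{-2}\operatorname{tr}G\sum_{i\le k}G_i)$, which is $O_\prec(N^{-1/6})$ by (17).
- The entries with $j=N$ have sum of squares at most $CN^{3/4}\|\mathcal E\|^2\prec N^{-1/4}$.

By symmetry these cover all entries, so $\|G^{1/2}\mathcal EG^{1/2}\|\to0$ in probability.

It remains to bound $\mathcal N$. We have $\|G\|_F/N\le CN^{-1/8}$ and $\|G^{1/2}\|N^{-1/2}=N^{-1/8}$. Lemma 3(c) and concentration of Gaussian quadratic forms therefore give

$$a_\mu^{\rm T}Ga_{\mu'}=\delta_{\mu\mu'}\,N^{-1}\operatorname{tr}G+O_\prec(N^{-1/8})\qquad(\mu,\mu'\notin S).$$

The weights $\ell_\mu/s_\mu$ in $\mathcal N$ are at most $1+o(1)$, and by (9) their sum is at most $2+o(1)$. The norm of $G^{1/2}\mathcal NG^{1/2}$ equals that of the Gram matrix of the vectors $\sqrt{\ell_\mu/s_\mu}\,G^{1/2}a_\mu$. It is thus at most $\frac12+o(1)$.

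It follows that, with probability tending to one,

$$G^{1/2}\big[\lambda(I+\mathcal E_2)-W^{\rm T}W-\mathcal E_1-\mathcal N\big]G^{1/2}\ge\big(\tfrac12-o(1)\big)I .$$

Since $T^2\le I$, (16) gives $\Lambda_r\le\lambda$.

**Step 5: proof of Theorem 3(ii).** By Steps 3 and 4, with probability tending to one,

$$|\Lambda_r-\lambda_1|\le N^{-3/4}\qquad\text{for all }r\ge1\text{ and }\beta\ge\beta_0(X).$$

By (4), (9) and Hölder's inequality, $K\le2C_\epsilon p^\epsilon$ for every $\epsilon\in(0,1)$. Step 2 gives $b_*^2\prec N^{-1}$. Thus $Kb_*^2$ and $K^2b_*^2$ are $O_\prec(N^{-1})$.

Now apply Theorem 2 and (8), noting that $(r+1)^2/r=4+(r-1)^2/r$. With probability tending to one, for every $\beta\ge\beta_0(X)$, the fixed point is stable if $\lambda_1<4-2N^{-3/4}$ and unstable if $\lambda_1>4+N^{-3/4}$. On the same event, $\rho_+=\max(\rho,1)$ satisfies

$$\Big|\frac{(\rho_+-1)^2}{\rho_+}-\max(\lambda_1-4,0)\Big|\le2N^{-3/4}.$$

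Since $N^{-3/4}=o(N^{-2/3})$ and $F_1$ is continuous, result 1 gives all three limits. ∎
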